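# Semigroup Kernels from Gaussian Models: A Complete Criterion for Positive Definiteness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse generalized variance kernel compares two measures by fitting a normal law to their average and taking the determinant of its concentration matrix. We determine when this construction remains positive definite if the normal law is chosen within a smaller model. Among all closed Gaussian models invariant under changes of origin and scale, some power of the kernel is positive definite if and only if the model is linear in the concentration matrix and has a rational maximum likelihood estimator. In that case every exponent above an absolute constant times the number of parameters is admissible, and this order is optimal. The same models are exactly those in which maximum likelihood is a Bayesian posterior mean. The proof rests on a decay estimate for the maximized likelihood at complex arguments, and on a positivity result for saddle point integrals whose dimension is proportional to the large parameter.

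**Keywords:** kernels on measures, generalized variance, exponential families, maximum likelihood degree, Laplace's approximation

## 1. Introduction

Images, texts and other composite objects are often described by the distribution of their parts, so that learning from them requires a positive definite (p.d.) kernel between measures. Cuturi, Fukumizu and Vert (2005) proposed to merge the two measures and evaluate how concentrated the result is. Their main example is the inverse generalized variance (IGV) kernel $1/\det\Sigma(\frac{\mu+\mu'}{2})$, where $\Sigma$ denotes the variance matrix.

In Section 7 of their paper, this example becomes a general recipe. One fits an exponential family to the merged measure, computes the entropy $h$ of the fitted law, and uses, up to normalization,

$$k_\beta(\mu,\mu')=e^{-2\beta h}. \tag{1}$$

This is Laplace's approximation of a Bayesian mixture, and the mixture is p.d., which suggests taking $\beta$ large. The authors prove positive definiteness directly for the family of all normal laws, and point out that they know of no such statement for freely chosen features. The question is therefore which structural assumptions, such as conditional independences or symmetries, can be built into (1).

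Earlier results cover special cases. For the family of all normal laws the admissible exponents follow from the work of Gindikin (1975) on homogeneous cones; see Sra (2016) for the kernel formulation. Letac and Massam (2007) obtained related Laplace transforms for decomposable graphs, for certain families of exponents. In the language of Letac (2022), who treats many classical examples, the problem is whether an exponential family has a dual measure. Closest to our work, Wei (2026) proved that every hyperbolic polynomial has a completely monotone negative power, settling a problem studied by Scott and Sokal (2014) and Michałek et al. (2016). The function in (1) is usually not a negative power of a polynomial. For a Gaussian exponential family it is a power of an algebraic function, and even for a chordal graph it is a quotient of such powers. Quotients do not preserve positive definiteness.

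We settle the question for every closed Gaussian model with free mean and free scale, without assuming that it is an exponential family. Theorem 10 shows that there are only two possibilities:

- The model is defined by linear constraints on the concentration matrix, and its maximum likelihood estimator is a rational function of the data. Then (1) is p.d. for all $\beta\ge c_0d$, where $d$ is the dimension of the space of concentration matrices and $c_0$ is an absolute constant.
- The kernel (1) is p.d. for no $\beta>0$.

The threshold must grow linearly in $d$. Models with a rational estimator are a central subject of algebraic statistics (Sturmfels and Uhler, 2010; Améndola et al., 2024b), but we use no classification of them. The theorem also determines when the maximized likelihood is exactly a Bayesian mixture, a question studied for finite alphabets, with signed weights allowed, by Barron et al. (2014).

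Section 2 restates the problem in terms of Laplace transforms, and Section 3 derives the necessary conditions. The two tools for the converse are developed in Sections 4 and 5. Section 6 contains the main theorem and its sharpness, and Section 7 applies it to graphical models and to Bayesian estimation.

## 2. Notations and Framework: Kernels from Fitted Normal Laws

We write $\mathbb S$ for the real symmetric $n\times n$ matrices, and $\mathbb S_+$, $\mathbb S_{++}$ for the positive semidefinite and positive definite ones. The pairing $\langle A,B\rangle=\operatorname{tr}(AB)$ is extended bilinearly to complex matrices, while $|\cdot|$ is always the Hermitian Euclidean norm.

### 2.1 Gaussian Models

**Definition 1** *A Gaussian model is a nonempty relatively closed subset $\mathcal M$ of $\mathbb S_{++}$ which is stable under multiplication by positive scalars. It stands for the laws $\mathcal N(m,K^{-1})$ with $m\in\mathbb R^n$ and $K\in\mathcal M$.*

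For $S\in\mathbb S_{++}$ let

$$\Phi(S)=\max_{K\in\mathcal M}\ \det K\; e^{\,n-\langle K,S\rangle}. \tag{2}$$

The maximum is attained, since the positive superlevel sets of the objective are compact in $\mathbb S_{++}$. The maximizers are the maximum likelihood estimates for data with variance $S$. Optimizing the scale shows that each satisfies $\langle K,S\rangle=n$. Hence $\Phi(S)=\det K$ is the inverse generalized variance of the fitted law, and up to a constant (1) reads

$$k_\beta(\mu,\mu')=\Phi\Big(\Sigma\big(\tfrac{\mu+\mu'}2\big)\Big)^{\beta}.$$

We consider this kernel on probability measures on $\mathbb R^n$ with finite, nondegenerate variance. The IGV kernel is the case $\mathcal M=\mathbb S_{++}$, $\beta=1$.

We use the multivariate form of Widder's theorem (Shucker, 1984; Glöckner, 2003). If $f$ is continuous on an open convex subset of a Euclidean space and $f(\frac{s+t}2)$ is a p.d. kernel, then $f$ is the Laplace transform of a unique positive measure.

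**Proposition 2** *The kernel $k_\beta$ is p.d. if and only if there is a positive measure $R$ on $\mathbb S_+$ such that*

$$\Phi(S)^\beta=\int e^{-\langle X,S\rangle}R(dX),\qquad S\in\mathbb S_{++}. \tag{3}$$

**Proof** The function $\log\Phi$ is convex, hence continuous. If $k_\beta$ is p.d., restricting it to centered measures and applying Widder's theorem gives (3) with a measure on $\mathbb S$. For $S'\in\mathbb S_{++}$ the function $\Phi(S+tS')$ stays bounded as $t\to\infty$, so $R$ gives no mass to $\{X:\langle X,S'\rangle<0\}$. Thus $R$ is carried by $\mathbb S_+$.

Conversely, let $X\in\mathbb S_+$ and let $m,m'$ be the means of $\mu,\mu'$. Then $\exp(-\langle X,\Sigma(\frac{\mu+\mu'}2)\rangle)$ has the form $a(\mu)a(\mu')\exp(\frac12m^\top Xm')$, which is p.d. Integrating against $R$ concludes the proof. ■

When (3) holds, the same argument applies to the regularized function $\Phi(\Sigma+\varepsilon I)^\beta$. This gives a p.d. kernel on all molecular probability measures.

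### 2.2 Linear Models and Their Likelihood Equations

A model is *linear* if it equals $C=L\cap\mathbb S_{++}$ for a subspace $L\subset\mathbb S$. It is then the exponential family whose features are the coordinates and the quadratic forms in $L$. Let $d=\dim L$, let $P$ be the orthogonal projection on $L$, and put

$$C^*=P(\mathbb S_{++}),\qquad T=C^*+iL.$$

The value $\Phi(S)$ depends only on $y=PS$, so we regard $\Phi$ as a function on the open convex cone $C^*$. It is homogeneous of degree $-n$. Define

$$G(K)=P(K^{-1}),\qquad H_Kv=P(K^{-1}vK^{-1}).$$

The derivative of $G$ at $K$ is $-H_K$, and $H_K$ is a positive definite operator on $L$ when $K\in C$. The likelihood equation is $G(K)=y$. By strict concavity of $\log\det$, the map $G$ is an analytic diffeomorphism from $C$ onto $C^*$. Its inverse is the estimator

$$\hat K=-\nabla\log\Phi,\qquad\text{and}\qquad \Phi=\det\hat K .$$

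On the invertible elements of the complexification $L_{\mathbb C}$, the map $G$ is a dominant morphism to $L_{\mathbb C}$, homogeneous of degree $-1$. Hence there is a nonzero homogeneous polynomial $\Delta$ such that $G$ is a finite unramified covering over $\Omega=\{\Delta\neq0\}$. The number of sheets is the *maximum likelihood degree*.

This degree is one exactly when $\hat K$ is a rational function. Indeed, a dominant morphism of degree one is birational, and if $\hat K$ is rational the identity $\hat K\circ G=\mathrm{id}$ extends from $C$ to $L_{\mathbb C}$. We then call the linear model *rational*.

## 3. Constraints Imposed by Positive Definiteness

We first show that curved models never give a p.d. kernel.

**Proposition 3** *If (3) holds for some $\beta>0$, then $\mathcal M$ is linear and $R$ is carried by its closure.*

**Proof** By (3), $\log\Phi$ is smooth. If $K$ is a maximizer in (2) at $S$, then $S'\mapsto\log\Phi(S')+\langle K,S'\rangle$ is minimal at $S$, so $K=-\nabla\log\Phi(S)$. Moreover every $K\in\mathcal M$ is a maximizer at $S=K^{-1}$. Thus $\beta\mathcal M$ is the range of the map sending $S$ to the mean of the probability measure proportional to $e^{-\langle X,S\rangle}R(dX)$.

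Let $L$ be the affine hull of the support of $R$. The mean lies in $L$. Its derivative is minus a covariance operator whose image is the direction of $L$. So $\mathcal M=\beta\mathcal M$ is open in $L$. It is also closed in the convex set $L\cap\mathbb S_{++}$, and therefore equals it. Finally $L$ contains a ray issued from $0$, so it is a linear space. ■

A Laplace transform extends holomorphically to the tube $T$. We now show that this leaves room for only one solution of the likelihood equation.

**Proposition 4** *If (3) holds for a linear model and some $\beta>0$, then the model is rational.*

**Proof** Since $\Phi^\beta$ extends holomorphically to $T$, its logarithmic gradient extends $\hat K$ meromorphically to $T$. Put $\theta(z)=-i\hat K(-iz)$ on $iT=L+iC^*$.

The identity $G\circ\theta=\mathrm{id}$ holds on $iC^*$, and hence outside a proper analytic subset of $iT$. Such a subset does not disconnect an open convex set. So on each open convex subset of $iT\cap\Omega$, the map $\theta$ coincides with one sheet of the covering. For $x\in L\cap\Omega$, apply this to the intersection of $iT$ with a small ball around $x$, and define $\theta(x)$ as the value of that sheet at $x$.

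If $K=X-iA$ with $X\in L$ and $A\in C$, then $\operatorname{Im}K^{-1}=K^{-1}A\bar K^{-1}$ is positive definite. Thus $G$ maps $L-iC$ into $iT$. The identity $\theta\circ G=\mathrm{id}$ holds on $-iC$, and so on the connected set $(L-iC)\cap G^{-1}(\Omega)$. Letting $A\to0$ gives

$$X\in L\text{ invertible and }G(X)\in\Omega\quad\Longrightarrow\quad X=\theta(G(X)). \tag{4}$$

By Bertini's theorem, the preimage of a general affine line under a dominant morphism from an irreducible variety is irreducible (Jouanolou, 1983, Section 6). Since $L\times C^*$ is Zariski dense, we can choose such a line $x+\mathbb Ce$ with $x\in L$ and $e\in C^*\cap\Omega$. Let $Z$ be the finite set of roots of $\Delta(x+te)$. The function

$$\vartheta(t)=\theta(x+te),\qquad \operatorname{Im}t\ge0,\ t\notin Z,$$

is a branch of an algebraic function. It is meromorphic in the upper half-plane and analytic at the real points outside $Z$. For large positive $t$ we have $x+te\in C^*$, so $\vartheta(t)$ is real by (4).

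Suppose that $\vartheta$ is real immediately to the right of a real point $t_0\in Z$. Near $t_0$ write its Puiseux expansion $\vartheta(t)=Y((t-t_0)^{1/p})$, with the principal root and with $p$ minimal. The Laurent series $Y$ has real coefficients, and

$$G(Y(\tau))=x+(t_0+\tau^p)e$$

for all small $\tau\neq0$. Apply (4) to the real matrix $Y(-\tau)$, with $\tau>0$. It gives $Y(-\tau)=Y(\tau)$ if $p$ is even, and $Y(-\tau)=Y(e^{i\pi/p}\tau)$ if $p$ is odd.

If $p>1$, in both cases $Y$ is invariant under multiplication of its variable by a nontrivial $p$-th root of unity. This contradicts minimality. So $p=1$, which means that $\vartheta$ is meromorphic at $t_0$ and remains real to its left.

By induction, $\vartheta$ is meromorphic and real along the whole real axis. By reflection it is meromorphic on $\mathbb C$, and being algebraic it is rational. Its image fills the irreducible curve $G^{-1}(x+\mathbb Ce)$ up to finitely many points. A general point of the line thus has a single preimage, and the covering has one sheet. ■

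## 4. The Maximized Likelihood at Complex Arguments

To invert the Laplace transform in (3), we need bounds for $\Phi$ on $T$ that are uniform up to the boundary of the cone. In this section the model is rational and $d\ge2$. Thus $\Phi$ is holomorphic and nonzero on $\Omega$, and for $z\in\Omega$ the matrix $\hat K(z)$ is the only solution of $G(K)=z$.

We recover $\Phi$ as the growth rate of a sequence of Bayesian mixtures. On the bounded set $B=\{A\in C:\operatorname{tr}A=1\}$ define, for $z\in T$,

$$\ell_z(A)=\log\det A+n\log\frac n{\langle A,z\rangle}.$$

The logarithm is the principal one, which is possible because $\operatorname{Re}\langle A,z\rangle>0$ on $\bar B$. For $\sigma\in\{1,1+i\}$ put

$$J_j^\sigma(z)=\int_Be^{j\sigma\ell_z(A)}\frac{dA}{\langle A,z\rangle^{d}},\qquad \rho_\sigma(z)=\limsup_{j\to\infty}\frac1j\log|J^\sigma_j(z)|.$$

The first value of $\sigma$ will control the modulus of $\Phi$, and the second its argument. Relating such growth rates to critical values through a generating function is an idea of Duistermaat and van der Kallen (1998).

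**Lemma 5** *Let $z\in T\cap\Omega$. If $\rho_\sigma(z)>-\infty$, then $\rho_\sigma(z)=\operatorname{Re}(\sigma\lambda)$ for some $\lambda$ with $e^\lambda=\Phi(z)$.*

**Proof** Consider the closed complex submanifold

$$\mathcal V=\{(K,\lambda)\in L_{\mathbb C}\times\mathbb C:\ \langle K,z\rangle=n,\ \det K=e^\lambda\},$$

of dimension $d-1$, with the function $g=e^{\sigma\lambda}$. Let $Q=\{e^{\sigma\lambda}:e^\lambda=\Phi(z)\}$. For both values of $\sigma$, this set is closed and discrete in $\mathbb C\setminus\{0\}$. Put $O=\mathbb C\setminus(Q\cup\{0\})$.

*Compactly supported isotopies of $O$ lift through $g$.* Write $G(K)=az+w$ with $a\in\mathbb C$ and $\langle\bar w,z\rangle=0$. We claim that $|K||w|$ is bounded away from zero when $g$ stays in a compact subset of $O$.

Otherwise $|K||w|\to0$ along a sequence. Then $w\to0$, because $|K|\ge n/|z|$. Also $a\to1$, because $n=\langle G(K),K\rangle=an+\langle w,K\rangle$. Hence $G(K)\to z$, and so $K=\hat K(G(K))\to\hat K(z)$. It follows that $e^\lambda\to\Phi(z)$ and that $g$ approaches $Q$, a contradiction.

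The vector $v=\bar w/|w|^2$ is tangent to the hyperplane $\langle K,z\rangle=n$ and satisfies $d\lambda(v)=\langle G(K),v\rangle=1$. A compactly supported vector field $\xi_t$ on $O$ therefore lifts to $v\,\xi_t(g)/(\sigma g)$. Along the lifted flow $\dot\lambda$ is bounded and $|\dot K|=O(|K|)$, so this flow is complete.

*Continuation of the generating function.* Define $\gamma:B\to\mathcal V$ by $\gamma(A)=(nA/\langle A,z\rangle,\ell_z(A))$. Let $\alpha$ be the constant holomorphic $(d-1)$-form on the hyperplane, pulled back to $\mathcal V$ and normalized so that $\gamma^*\alpha=\langle A,z\rangle^{-d}dA$. For large $\zeta$,

$$W(\zeta):=\int_\gamma\frac{\alpha}{\zeta-g}=\sum_{j\ge0}J^\sigma_j(z)\,\zeta^{-j-1}.$$

Let $(\zeta_t)_{0\le t\le1}$ be a smooth path in $O$ with $|\zeta_0|>\sup|g\circ\gamma|$. Choose a compactly supported isotopy of $O$ carrying $\zeta_0$ to $\zeta_t$, and let $\gamma_t$ be the image of $\gamma$ under its lift. Then $g\circ\gamma_t$ stays away from $\zeta_t$. Since $g\circ\gamma$ tends to $0$ at the boundary of $B$, we have $\gamma_t=\gamma$ outside a fixed compact subset of $B$.

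The form $\alpha/(\zeta-g)$ is holomorphic of top degree, hence closed. By Stokes' theorem, the germs at $\zeta_t$ of $\int_{\gamma_t}\alpha/(\zeta-g)$ form an analytic continuation of $W$ along the path.

The series for $W$ converges for $|\zeta|>e^{\rho_\sigma(z)}$ and has a singular point on the boundary circle. Every point of this circle outside $Q$ can be reached from the exterior by a path in $O$, and is therefore regular. So the circle meets $Q$. ■

**Proposition 6** *The function $\Phi$ is holomorphic and has no zero on $T$, and $\log|\Phi|=\rho_1$ almost everywhere on $T$.*

**Proof** The functions $j^{-1}\log|J^\sigma_j|$ are subharmonic on $T$ and locally uniformly bounded above. The upper semicontinuous regularization $\rho^*_\sigma$ of their upper limit is then subharmonic or identically $-\infty$, and it equals $\rho_\sigma$ almost everywhere (Hörmander, 1994, Section 3.4).

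For $y\in C^*$, the real function $\ell_y$ has a unique, nondegenerate maximum, because $\log\det$ is strictly concave on $\{K\in C:\langle K,y\rangle=n\}$. Laplace's method gives $\rho_\sigma(y)=\log\Phi(y)$. So $\rho^*_\sigma$ is subharmonic and finite almost everywhere.

For $\sigma=1$, Lemma 5 now gives $\log|\Phi|=\rho_1$ almost everywhere. In particular the rational function $\Phi$ is locally bounded on $T$, hence holomorphic there.

Take $\sigma=1+i$. On a ball relatively compact in $T\cap\Omega$, let $\lambda(z)$ be a holomorphic logarithm of $\Phi$. The function $\rho_\sigma^*-\operatorname{Re}(\sigma\lambda)$ is subharmonic and bounded above, and by Lemma 5 it lies in $2\pi\mathbb Z$ almost everywhere. It therefore attains its essential supremum, which is its supremum by the mean value inequality. By the maximum principle it is constant.

Consequently $\log|\Phi|-\rho^*_\sigma$ is a continuous argument of $\Phi$ on all of $T\cap\Omega$. Every point of $T$ is the center of a small complex disc with boundary in $T\cap\Omega$. The argument principle shows that $\Phi$ has no zero in this disc. ■

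Since $T$ is convex, $\log\Phi$ and all powers $\Phi^\beta$ are now defined on $T$. The next estimate involves no constant depending on the model.

**Proposition 7** *Let $y\in C^*$, $\eta\in L$ and $K=\hat K(y)$. With $r^2=\langle\eta,H_K^{-1}\eta\rangle$,*

$$|\Phi(y+i\eta)|\le\Phi(y)\,(1+2r^2)^{-1/4}. \tag{5}$$

**Proof** Put $z=y+i\eta$ and $F(A)=\det A\;e^{n-\langle A,z\rangle}$. Integrating along rays and using Stirling's formula gives

$$\rho_1(z)=\limsup_{j\to\infty}\frac1j\log\Big|\int_CF(A)^j\,dA\Big|.$$

We deform $C$ by the maps $\psi_s(A)=A-isH_A^{-1}\eta$, for $0\le s\le1$. Let $r_A^2=\langle\eta,H_A^{-1}\eta\rangle$. The real symmetric matrix $A^{-1/2}(H_A^{-1}\eta)A^{-1/2}$ has squared norm $r_A^2$, so $|\det\psi_s(A)|\le\det A\;e^{s^2r_A^2/2}$. Also $\operatorname{Re}\langle\psi_s(A),z\rangle=\langle A,y\rangle+sr_A^2$. Hence

$$|F(\psi_s(A))|\le\det A\;\exp\big(n-\langle A,y\rangle-(s-s^2/2)r_A^2\big). \tag{6}$$

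The operator $H_A^{-1}$ has norm at most $|A|^2$. So the first derivatives of $\psi_s$ in $s$ and $A$ are bounded by a fixed polynomial in $|A|$ and $1/\det A$. For large $j$, (6) then shows that the boundary terms in Stokes' theorem vanish, both on $\partial C$ and at infinity. We may thus integrate $F^j$ over $\psi_1$ instead of $C$. A fixed power of $F\circ\psi_1$ makes the Jacobian integrable, and we obtain

$$e^{\rho_1(z)}\le\sup_{A\in C}\ \det A\;\exp\big(n-\langle A,y\rangle-r_A^2/2\big).$$

Let $a_1,\dots,a_n$ be the eigenvalues of $K^{-1}A$, and let $a$ be the smallest. Then

$$\det A\;e^{n-\langle A,y\rangle}=\Phi(y)\prod_la_le^{1-a_l}\le\Phi(y)\,ae^{1-a}.$$

From $A\succeq aK$ we get $H_A\preceq a^{-2}H_K$, and so $r_A\ge ar$. Therefore $\rho_1(z)\le\log\Phi(y)+m(r)$, where

$$m(r)=\max_{a>0}\big(\log a+1-a-a^2r^2/2\big).$$

The maximizer is $a=2/(1+\sqrt{1+4r^2})$, which satisfies $a^{-2}\le1+2r^2$. Thus $m(0)=0$ and $m'(r)=-a^2r\le-r/(1+2r^2)$, whence $m(r)\le-\frac14\log(1+2r^2)$. By Proposition 6, (5) holds almost everywhere, and by continuity everywhere. ■

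## 5. Positivity of Saddle Point Integrals in High Dimension

The inverse Laplace transform of $\Phi^\beta$ is an oscillatory integral in $d$ variables. When $\beta$ is only proportional to $d$, it need not be close to its Gaussian approximation. We instead construct a complex contour on which the phase of the Jacobian cancels that of the integrand.

The contour comes from a fixed point equation for power series, in the spirit of the transport equation of Guionnet and Shlyakhtenko (2014). The linear dependence on $d$ comes from the classical fact that complex tangential derivatives on a ball are smaller than normal ones (Rudin, 1980, Section 6.4).

On $\mathbb C^d$ we write $w\cdot w'=\sum_lw_lw_l'$, and $\|f\|_\infty$ is the supremum of $|f|$ on the complex unit ball. We use Banach's theorem: on a Hilbert space, a homogeneous polynomial and its symmetric multilinear form have the same norm (Dineen, 1999, Section 1.3).

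**Lemma 8** *Let $f$ be a homogeneous polynomial of degree $m\ge1$ on $\mathbb C^d$ with $\|f\|_\infty\le1$. On the unit ball $|\nabla f|\le m$, and the Hessian of $f$ has operator norm at most $m^2$ and trace norm at most $3m(d+m)$.*

**Proof** The first two bounds follow from Banach's theorem. For the third we may assume $|w|=1$. If $v$ is a unit vector Hermitian-orthogonal to $w$, then $|f(w+tv)|\le(1+|t|^2)^{m/2}$. Cauchy's inequality on the circle $|t|^2=2/m$ gives $|\partial_v^2f(w)|\le em$.

By polarization, the restriction of the Hessian to $w^\perp$ has operator norm at most $em$, hence trace norm at most $emd$. The full Hessian differs from this restriction by two forms of rank at most one, each of norm at most $m^2$. ■

**Proposition 9** *Let $\chi$ be continuous on $\mathbb R^d$ and holomorphic on the complex ball $|w|<1/8$, with $\chi(-\bar w)=\overline{\chi(w)}$. Assume that*

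$$|\chi(w)+\tfrac12w\cdot w|\le2|w|^3\ \text{ on this ball},\qquad |e^{\chi(w)}|\le(1+2|w|^2)^{-1/4}\ \text{ on }\mathbb R^d.$$

*Then $\int_{\mathbb R^d}e^{\beta\chi(w)}dw>0$ for every $\beta\ge c_0d$, where $c_0=4\cdot10^8$.*

**Proof** The integral converges, and it is real by symmetry. Put $\epsilon=1/2000$, $b=\epsilon^2\beta\ge100d$, $q=\lfloor b/100\rfloor$ and $s=1/100$. After rescaling, the integrand is $e^{\beta\chi(\epsilon w)}$, and for $|w|\le8$

$$\beta\chi(\epsilon w)=b\big(-\tfrac12w\cdot w+V(w)\big),\qquad |V(w)|\le2\epsilon|w|^3.$$

The homogeneous parts of $V$ vanish in degree below $3$ and satisfy $\|V_j\|_\infty\le2^{10}\epsilon\,8^{-j}$.

*A fixed point equation.* For a scalar or vector power series with homogeneous parts $f_m$, let

$$\|f\|=\sum_m(1+m)\|f_m\|_\infty.$$

The weight is submultiplicative, so multilinear maps applied pointwise keep their bounds in this norm. To a scalar polynomial $f=\sum_{m=1}^qf_m$ associate

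$$u=u_f=\sum_{m=1}^q\frac{\nabla f_m}m,$$

and write $u'$ for its Jacobian matrix. Euler's identity gives $w\cdot u=f$. Lemma 8 gives $\|u\|\le\|f\|$, and shows that $u'$ has operator norm at most $\|f\|$ on the unit ball. For $\|f\|\le s$ define

$$\mathcal T(f)=V(w+u)-\tfrac12u\cdot u+b^{-1}\sum_{j\ge1}\frac{(-1)^{j-1}}j\operatorname{tr}\big((u')^j\big).$$

The last sum is $\log\det(I+u')$. We have $\|\mathcal T(0)\|=\|V\|\le10\epsilon=s/2$.

We now bound the Lipschitz constant of $\mathcal T$ on $\|f\|\le s$. Since $\|w+u\|\le3$, Banach's theorem bounds that of the first term by

$$\sum_{j\ge3}j\,3^{j-1}\,2^{10}\epsilon\,8^{-j}\le104\epsilon.$$

That of the second term is at most $s$.

For the third term, take homogeneous $f^1,\dots,f^j$ of degrees $m_l\le q$, and consider $\operatorname{tr}(u'_{f^1}\cdots u'_{f^j})$. This is a homogeneous polynomial whose weight is at most $j\max_lm_l$. Apply Lemma 8, with the trace norm on a factor of largest degree and the operator norm on the others. This gives

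$$\|\operatorname{tr}(u'_{f^1}\cdots u'_{f^j})\|\le3j(d+q)\prod_l\|f^l\|.$$

By multilinearity the same bound holds without homogeneity. The third term therefore has Lipschitz constant at most $3(d+q)b^{-1}(1-s)^{-2}\le0.08$.

The three constants add up to less than $1/2$, so $\|\mathcal T(f)\|\le s$ whenever $\|f\|\le s$. Composing $\mathcal T$ with truncation to degrees $1,\dots,q$ gives a contraction of this ball. Its fixed point satisfies

$$\mathcal T(f)=c+f+E,\qquad |c|\le s,\qquad |E(w)|\le s|w|^{q+1}\ \text{ for }|w|\le1,$$

where $c$ is a constant. The map $\mathcal T$ and the truncation commute with the involution $f\mapsto\overline{f(-\bar w)}$. By uniqueness $f$ is invariant under it, so $c$ is real. Using $w\cdot u=f$, we conclude that

$$e^{\beta\chi(\epsilon(w+u))}\det(I+u')=\exp\big(b(-\tfrac12w\cdot w+c+E(w))\big),\qquad|w|\le1. \tag{7}$$

*Deformation of the contour.* Take a smooth $\kappa:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$, with $|\kappa'|\le3$. By Stokes' theorem we may replace $\mathbb R^d$ by the contour $w\mapsto w+\kappa(|w|)u(w)$. Let $\omega_d$ be the volume of the real unit ball. We split the integral into three parts.

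On $|w|\le\frac12$ the integrand is (7), and $b|E|\le\frac b{100}2^{-b/100}\le1$. So $\operatorname{Re}e^{bE}\ge e^{-1}\cos1>\frac16$. Keeping only the ball $|w|\le\frac1{10}$, the real part of this contribution is at least

$$\tfrac16\,10^{-d}\,\omega_d\,e^{-0.015b}.$$

On $\frac12\le|w|\le1$ the Jacobian has modulus at most $(1+4s)^d\le2^d$. The real part of the exponent is at most $b(-\frac18+s+\frac12s^2+16\epsilon)\le-b/10$. This part has modulus at most $2^d\omega_de^{-b/10}$.

On $|w|\ge1$ the contour is real. With $a=2\epsilon^2$, the weighted inequality of arithmetic and geometric means gives $1+a|w|^2\ge(1+a)|w|^{2a/(1+a)}$. The integrand is thus at most $e^{-b/4}|w|^{-b/2}$ in modulus, and this part is at most $\omega_de^{-b/4}$.

The first contribution exceeds the other two as soon as $e^{0.085b}>12\cdot20^d$. This holds because $b\ge100d$. ■

## 6. Characterization of the Positive Definite Kernels

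We can now combine the preceding sections.

**Theorem 10** *Let $\mathcal M$ be a Gaussian model, let $d$ be the dimension of its linear span, and let $c_0=4\cdot10^8$. The following are equivalent:*

*(i) $k_\beta$ is p.d. for some $\beta>0$;*

*(ii) $k_\beta$ is p.d. for every real $\beta\ge c_0d$;*

*(iii) $\mathcal M$ is linear and its maximum likelihood estimator is a rational function.*

*In that case, for $\beta\ge c_0d$, the measure $R$ in (3) has a density on the span of $\mathcal M$ which is continuous, positive on $\mathcal M$ and zero elsewhere.*

**Proof** Clearly (ii) implies (i), and (i) implies (iii) by Propositions 2, 3 and 4. Assume (iii) and let $\beta\ge c_0d$. If $d=1$, then $\Phi^\beta$ is a multiple of $y^{-n\beta}$ and (3) is a gamma integral. For $d\ge2$ define, for $x\in L$ and $y\in C^*$,

$$R_\beta(x)=(2\pi)^{-d}\int_Le^{\langle x,y+i\eta\rangle}\,\Phi(y+i\eta)^\beta\,d\eta. \tag{8}$$

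By Propositions 6 and 7, the integrand is holomorphic on $T$ and is $O(|\eta|^{-\beta/2})$, locally uniformly in $x$ and $y$. So $R_\beta$ is continuous, and by Cauchy's theorem it does not depend on $y$.

If $x\notin\bar C$, there is $y\in C^*$ with $\langle x,y\rangle<0$. Replacing $y$ by $ty$ and using homogeneity bounds $|R_\beta(x)|$ by a multiple of $t^{d-n\beta}e^{t\langle x,y\rangle}$. Letting $t\to\infty$ gives $R_\beta(x)=0$.

Now let $x=\beta K$ with $K\in C$. The substitutions $A\mapsto K^{-1/2}AK^{-1/2}$ and $S\mapsto K^{1/2}SK^{1/2}$ preserve the pairing and produce another rational model of dimension $d$. They multiply $\Phi$ and (8) by positive constants. We may thus assume $K=I$, and we choose $y=I$. Then $H_I$ is the identity, $\Phi(I)=1$, and

$$R_\beta(\beta I)=(2\pi)^{-d}e^{n\beta}\int_Le^{\beta\chi(w)}dw,\qquad \chi(w)=\log\Phi(I+iw)+i\operatorname{tr}w.$$

Identify $L$ with $\mathbb R^d$ by an orthonormal basis. The symmetry required in Proposition 9 holds because $\log\Phi$ is real on $C^*$, and the bound on $\mathbb R^d$ is (5). It remains to check the local bound.

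For $\zeta\in L_{\mathbb C}$ with $|\zeta|\le\frac18$, the equation $G(I+U)=I+\zeta$ reads

$$U=-\zeta+P\big(U^2(I+U)^{-1}\big).$$

On $|U|\le\frac14$ the last term has norm at most $\frac43|U|^2$ and Lipschitz constant at most $\sum_{j\ge2}j4^{1-j}=\frac79$. There is therefore a fixed point $U(\zeta)$, holomorphic in $\zeta$, with $|U|\le2|\zeta|$ and $|U+\zeta|\le6|\zeta|^2$.

For real $\zeta$ the matrix $I+U$ lies in $C$. Hence $I+U(\zeta)=-\nabla\log\Phi(I+\zeta)$ for real $\zeta$, and by continuation for complex $\zeta$. Integrating along a segment gives

$$\big|\log\Phi(I+\zeta)+\operatorname{tr}\zeta-\tfrac12\langle\zeta,\zeta\rangle\big|\le2|\zeta|^3.$$

With $\zeta=iw$ this is the required bound, and Proposition 9 shows that $R_\beta>0$ on $C$.

Thus $e^{-\langle x,y\rangle}R_\beta(x)$ is nonnegative, and it is the inverse Fourier transform of the continuous integrable function $\eta\mapsto\Phi(y+i\eta)^\beta$. It is therefore integrable, with integral $\Phi(y)^\beta$. This is (3), and Proposition 2 gives (ii). ■

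The threshold does not depend on the dimension $n$ of the data. Its linear growth in $d$ is unavoidable.

**Proposition 11** *For each $d\ge3$ there is a rational model of dimension $d$ for which $k_\beta$ is p.d. if and only if $\beta\ge(d-2)/2$.*

**Proof** Let $p=d-2$, index coordinates by $0,\dots,p$, and let $L$ consist of the matrices

$$K=\begin{pmatrix}a&v^\top\\ v&cI_p\end{pmatrix}.$$

Put $a'=a-|v|^2/c$, $s=(S_{0l})_{l\ge1}$ and $t=\sum_{l\ge1}S_{ll}$. Then

$$\det K=a'c^p,\qquad \langle K,S\rangle=a'S_{00}+S_{00}|v|^2/c+2v\cdot s+ct.$$

Maximizing in $v$, $a'$ and $c$ gives

$$\Phi(S)=p^p\,S_{00}^{-1}\,\big(t-|s|^2/S_{00}\big)^{-p},$$

so the model is rational.

Let $R_0$ be the measure $c^{p\beta-p/2-1}dv\,dc$ on the surface $\{a'=0,\ c>0\}$. A Gaussian integral in $v$ and a gamma integral in $c$ show that its Laplace transform is a positive multiple of $S_{00}^{\beta-p/2}\Phi^\beta$. For $\delta>0$, the function $S_{00}^{-\delta}$ is the Laplace transform of a positive measure $\Gamma_\delta$ on the open ray $\{a>0,\ v=0,\ c=0\}$. Hence (3) holds when $\beta\ge p/2$.

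If (3) held with $\beta<p/2$, then $R*\Gamma_{p/2-\beta}$ would be a positive multiple of $R_0$. But $R$ is carried by $\bar C$, so this convolution gives no mass to $\{a'=0,\ c>0\}$. This is a contradiction. ■

## 7. Graphical Models and Exact Bayesian Mixtures

Very small exponential families can fail the criterion. On $\mathbb R^3$, take as features the coordinates together with $x_1^2+x_3^2$ and $x_2^2+x_3^2$, so that $K=\operatorname{diag}(a,b,a+b)$. The likelihood equations prescribe the value of $(2t+1)/(t^2+2t)$ at $t=a/b$, and have two solutions in general. The kernel (1) of this family is therefore never p.d., however large $\beta$ is.

The most common linear models are the graphical ones, where $K_{lm}=0$ unless $l=m$ or $lm$ is an edge of a given graph.

**Corollary 12** *The kernel $k_\beta$ of a Gaussian graphical model is p.d. for some $\beta>0$ if and only if the graph is chordal. It is then p.d. for all $\beta\ge c_0(n+e)$, where $e$ is the number of edges.*

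**Proof** The model has dimension $n+e$. Its maximum likelihood degree is one if and only if the graph is chordal (Sturmfels and Uhler, 2010; Améndola et al., 2024a, Theorem 2.4). Apply Theorem 10. ■

We finally return to Laplace's approximation, from which (1) was derived. Consider $N$ centered observations with second moment matrix $S$. Up to a constant their likelihood is $(\det K)^{N/2}e^{-N\langle K,S\rangle/2}$. Call a possibly improper prior $\omega$ on $\mathcal M$ *exact* if, for every $S\in\mathbb S_{++}$, the posterior is proper and the posterior mean of $K$ maximizes the likelihood over $\mathcal M$.

**Corollary 13** *A Gaussian model has an exact prior for some $N$ if and only if it is linear and rational. In that case, for every $N\ge2c_0d$, it has an exact prior with positive continuous density whose marginal likelihood equals the maximized likelihood.*

**Proof** Let $\beta=N/2$ and $m(S)=\int(\det K)^\beta e^{-\beta\langle K,S\rangle}\omega(dK)$. The posterior mean is $-\beta^{-1}\nabla\log m$. If $\omega$ is exact, then $\beta^{-1}\nabla\log m$ is everywhere a subgradient of the convex function $\log\Phi$. Integrating along segments shows that $m$ is a positive multiple of $\Phi^\beta$. So (3) holds, and Propositions 3 and 4 apply.

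Conversely, take

$$\omega(dK)=\beta^de^{-n\beta}(\det K)^{-\beta}R_\beta(\beta K)\,dK.$$

By Theorem 10, $m=e^{-n\beta}\Phi^\beta$, which is the maximized likelihood. The posterior mean is then $-\nabla\log\Phi=\hat K$. ■

## 8. Conclusion

For closed Gaussian models with free mean and scale, fitting the model to a merged measure gives a positive definite kernel for some exponent exactly when the model is linear and the fit is rational. For these models, the plug-in formula obtained from Laplace's approximation is itself a Bayesian mixture once $\beta$ is a large enough multiple of the number of parameters. For all the others, no choice of $\beta$ gives a valid kernel.

Our constant $c_0$ is far too large for practical use, and the exact set of admissible exponents remains to be found. For the full model and for the models of Proposition 11, every $\beta\ge(n-1)/2$ is admissible. We do not know whether this holds for all rational models. Models without scale invariance and non-Gaussian families are not covered by Theorem 10, although Proposition 9 is not specific to the Gaussian case.
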